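# Dimension-free estimation of extreme conditional expectiles in functional random coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates for kernel estimators of extreme conditional expectiles are logarithmic when the covariate is a curve such as a Brownian bridge. We obtain polynomial rates, for the error averaged over covariate values, when the response depends on the curve through unobserved i.i.d. random coefficients. We assume that the covariates lie in the unit ball of a Hilbert space, that the coefficients are independent of the current covariate and of the past and satisfy a tail bound, and that the conditional tails are of Hall type with second-order parameter $-r$. The covariates may be arbitrarily dependent, and the tail index may vary with them. In the linear model, at sufficiently high polynomial levels, we determine the minimax rate up to logarithmic factors. It is $n^{-r/(1+4r)}$ when the norm of the coefficients has the same tail index as the response. This exponent remains optimal for every fixed covariate distribution having nondegenerate densities in all finite dimensions, and for such distributions no polynomial rate is possible at a prescribed curve. The estimator uses the constants in the assumptions and is not computationally efficient.

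**Keywords.** Conditional tail index, expectiles, extrapolation, functional covariate, heavy tails, minimax rates, random coefficients.

## 1 Introduction

The expectile of level $\beta\in(0,1)$ of an integrable loss $Y$, due to Newey and Powell (1987), is the unique solution $e$ of
$$\beta\,\mathbb E(Y-e)_+=(1-\beta)\,\mathbb E(e-Y)_+ .$$
For $\beta\ge1/2$ it is a coherent risk measure (Bellini et al., 2014). Risk managers need it at levels as high as $1-1/n$, where $n$ is the sample size, and conditionally on information that is often a curve. Girard et al. (2022), for instance, estimate such an expectile for the largest hourly return on Bitcoin, given the curve of returns on the previous day.

Like the quantile estimator of Gardes and Girard (2012), their estimator smooths over neighbouring curves and then extrapolates as in Weissman (1978). If the covariate falls in a ball of radius $h$ with probability of order $h^\tau$, they obtain the rate
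$$n^{-\xi/(1+(2+\tau)\xi)},\tag{1.1}$$
where $\xi$ is the smaller of the tail index and the absolute value of the second-order parameter. For the exponentially small probabilities typical of Gaussian processes, their Example 2 gives only logarithmic rates and logarithmic levels. Lipschitz assumptions alone cannot be expected to give polynomial rates, since they do not do so even for mean regression (Mas, 2012; Adcock et al., 2025; see also Liu, 2026). Conditioning on a few principal components restores such rates, but changes the quantity being estimated.

We show that this obstacle disappears in a nonparametric model that is natural for financial losses. Its simplest form is
$$Y=B+\langle A,X\rangle,\tag{1.2}$$
where the scalar $B$ and the curve $A$ are random, unobserved and independent of $X$. Their joint distribution is restricted only by tail conditions, so the risk may depend on infinitely many directions of $X$. The model covers a portfolio with known exposure $X$ to an unobserved shock $A$, as well as functional linear quantile regression (Kato, 2012). Our general version allows random links and maxima, and includes functional versions of the stochastic recurrence equations of Kesten (1973).

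Suppose that $\|X\|\le1$ and that $\mathbb P(|B|+\|A\|>y)=O(y^{-a})$ with $a>1$. Suppose also that the conditional tails are of Hall type, with tail index in $[\gamma_-,\gamma_+]\subset(0,1)$ and second-order parameter $-r$. We prove that the minimax root mean squared error for the logarithm of the expectile, averaged over the covariates, is $n^{-\kappa}$ up to logarithmic factors, where
$$\kappa=\frac{r}{1+4r+(1-a\gamma_-)\max(1,2/a)}.\tag{1.3}$$
This holds at every level $1-n^{-s}$ with $s\ge1$ and $s>\kappa/\gamma_-$, hence at level $1-1/n$ whenever $\gamma_-\ge1/4$. The upper bound needs no small ball, mixing or stationarity condition. When $a\gamma_-=1$, the exponent is $r/(1+4r)$, which is that of (1.1) with $\xi=r$ and $\tau=2$. An entire curve then costs as much as a bivariate covariate costs a kernel estimator. In this case the exponent is also optimal for each fixed, nondegenerate, infinite-dimensional covariate distribution.

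Structural assumptions have a long history in extremal regression. They include linear quantiles (Chernozhukov, 2005) and location-scale models (Girard et al., 2021). For curves, Girard and Pakzad (2024) estimate a direction associated with large responses, and Chaouch and Bouchentouf (2026) combine a location-scale model with local smoothing under ergodicity. The classical literature on random coefficients estimates their distribution in finite dimension (Beran and Hall, 1992; Hoderlein et al., 2010), which we never attempt.

Our tools come from learning theory. Dimension-free bounds for mixtures of ridge functions go back to Barron (1993), see also Bach (2017), and rest on Maurey's sampling argument (Pisier, 1981). We sample at several scales, as in Carl et al. (1999) and Giles (2008). We encode directions by perceptron updates (Zhang, 2002; Ben-David et al., 2009), which gives sequential covers in the sense of Rakhlin et al. (2015), and aggregate by exponential weights (Yang and Barron, 1999; Cesa-Bianchi and Lugosi, 2006). The new ingredients are a covering bound that tracks the rarity of the tail event sharply enough to yield (1.3), and the matching lower bounds, which extend the idea of Hall and Welsh (1984).

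Section 2 sets out the model. Section 3 estimates tail moments at intermediate thresholds, and Section 4 turns them into estimators of the tail index and of extreme expectiles. Section 5 establishes optimality and the limits of pointwise estimation and of smoothing. The Appendix contains the proofs.

## 2 Notation and assumptions

Let $\mathbb B$ be the closed unit ball of a separable Hilbert space $H$. We observe $(X_t,Y_t)$, $1\le t\le n$, with $n\ge3$, under the following model, in which $J\ge1$ is a fixed integer.

$(\mathcal M)$ There is a filtration $(\mathcal F_t)$ such that $X_t\in\mathbb B$ is $\mathcal F_{t-1}$-measurable and $Y_t=\Phi_t(X_t)$. The random function $\Phi_t$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and distributed as
$$\Phi(x)=\max_{1\le l\le J}G_l(\langle\Theta_l,x\rangle),$$
where the $\Theta_l$ are random elements of $\mathbb B$ and the $G_l$ are random continuous functions on $[-1,1]$.

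The joint distribution of the $G_l$ and $\Theta_l$ is unknown. The covariates may be i.i.d., deterministic, or functions of past responses. We write $\bar F(\cdot|x)$, $q(\beta|x)$ and $e(\beta|x)$ for the survival function, quantiles and expectiles of $\Phi(x)$. At $x=X_t$, they are those of $Y_t$ given $\mathcal F_{t-1}$.

The next condition controls how often, and how steeply, $\Phi$ crosses a high threshold. Let
$$\zeta(u)=\min\{(u-1)_+,1\}.$$
Put $\Lambda_y=0$ if all the functions $\zeta(G_l(\cdot)/y)$ vanish identically. Otherwise, let $\Lambda_y$ be the maximum of $1$ and their Lipschitz constants.

$(\mathcal E)$ There are $M\ge1$, $a\ge0$ and $b\in[1,2]$ such that
$$\mathbb P(\Lambda_y\ge\lambda)\le My^{-a}(\log y)^2\lambda^{-b}\quad\text{for all }y\ge3,\ \lambda\ge1.$$

In the examples of Section 4 this follows from a tail bound on the coefficients. Finally, fix $r>0$ and $0<\gamma_-\le\gamma_+<1$. Let $D$ be the set of those $x\in\mathbb B$ that satisfy the following Hall-type condition.

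$(\mathcal H)$ One has $\mathbb E\,\Phi(x)_-\le M$, and there are $\gamma(x)\in[\gamma_-,\gamma_+]$ and $c(x)\in[1/M,M]$ such that
$$\left|\frac{\bar F(y|x)}{c(x)y^{-1/\gamma(x)}}-1\right|\le My^{-r/\gamma(x)}\quad\text{for all }y\ge1.$$

This plays the role of the second-order condition of Girard et al. (2022), with $\rho=-r$. We impose no separate regularity condition on $\gamma(\cdot)$ or $c(\cdot)$. The set $D$ need not be known, and the covariates may leave it. Since $\bar F(y|x)\le\mathbb P(\Lambda_y\ge1)$, it is empty unless $a\gamma_-\le1$, which we assume from now on.

Our estimators are forecasts: at date $t$ they use $X_t$ and the earlier pairs, and their errors are averaged over $t$. For i.i.d. covariates, one may apply the rule of a uniformly chosen date to a new covariate. This gives an ordinary estimator with the same mean squared error.

## 3 Estimation at intermediate thresholds

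Our basic quantity is the truncated tail moment
$$\psi(y|x)=\mathbb E\big[\zeta(\Phi(x)/y)^2\big].$$
We want to estimate it with small relative error wherever it is of the order of a given small probability $p$.

An *expert* is a sequence $\xi=(\xi_t)_{t\le n}$ of real Borel functions $\xi_t=\xi_t(x_1,\dots,x_t)$, to be evaluated at the observed covariates. Lemma 2 constructs a finite family $\Xi$ of $[0,1]$-valued experts, which use only the inner products between covariates. For $u\in[0,1]$, write $\bar u=(p+u)/4$, and define
$$\ell(u,v)=-\bar v\log\bar u-(1-\bar v)\log(1-\bar u).$$
With $S_t=\zeta(Y_t/y)^2$, the estimator of $\psi(y|X_t)$ is
$$\hat\psi_t(y)=\frac{\sum_{\xi\in\Xi}\xi_t\exp\{-\sum_{i<t}\ell(\xi_i,S_i)\}}{\sum_{\xi\in\Xi}\exp\{-\sum_{i<t}\ell(\xi_i,S_i)\}}.\tag{3.1}$$

**Theorem 1.** *Assume $(\mathcal M)$ and $(\mathcal E)$. Let $y\ge3$, $p\in[1/n,1/2]$ and $N\ge1$ satisfy $My^{-a}(\log y)^2\le pN$ and $N^{2/b}\le np$. Take $\Xi$ from Lemma 2, with $\varepsilon^4=N^{2/b}/(np)$. Then*
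$$\frac1n\sum_{t=1}^n\mathbb E\left[\left(\sqrt{1+\frac{\hat\psi_t(y)}p}-\sqrt{1+\frac{\psi(y|X_t)}p}\right)^2\right]\le C(\log n)^4\left(\frac{N^{2/b}}{np}\right)^{1/2},$$
*where $C$ depends only on $J$.*

The factor $N$ compares the probability that *some* covariate would produce an exceedance with the probability $p$ of interest. It takes the place of the small ball probability, and it does not involve the distribution of the covariates.

## 4 Functional tail index estimation and extrapolation

Set
$$\nu=\frac{2(1-a\gamma_-)}b,\qquad\kappa=\frac r{1+4r+\nu},\qquad p=n^{-1/(1+4r+\nu)},\tag{4.1}$$
so that $p^r=n^{-\kappa}$. Let $\mathcal Y$ be the set of powers of $2$ in $[p^{-\gamma_-}/\log n,\ p^{-\gamma_+}\log n]$. Compute (3.1) for each $y\in\mathcal Y$, with $N=Mp^{a\gamma_--1}(\log n)^{a+2}$.

Let $\hat y_t$ be the largest $y\in\mathcal Y$ such that $\hat\psi_t(y)\ge p$. Writing $k(\gamma)=\int_1^22(u-1)u^{-1/\gamma}du$, define
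$$\frac1{\hat\gamma_t}=\log_2\frac{\hat\psi_t(\hat y_t)}{\hat\psi_t(2\hat y_t)},\qquad\hat c_t=\frac{\hat\psi_t(\hat y_t)\,\hat y_t^{1/\hat\gamma_t}}{k(\hat\gamma_t)}.$$
The first quantity is projected onto $[1/\gamma_+,1/\gamma_-]$, and then the second onto $[1/M,M]$. If $\hat y_t$ does not exist or equals $\max\mathcal Y$, put $(\hat\gamma_t,\hat c_t)=(\gamma_-,1)$. As with the indirect estimator of Girard et al. (2022), we extrapolate by
$$\hat q_t(\beta)=\left(\frac{\hat c_t}{1-\beta}\right)^{\hat\gamma_t},\qquad\hat e_t(\beta)=(\hat\gamma_t^{-1}-1)^{-\hat\gamma_t}\hat q_t(\beta).$$

**Theorem 2.** *Assume $(\mathcal M)$ and $(\mathcal E)$. There are $C$ and $n_0$, depending only on $(J,M,a,b,r,\gamma_-,\gamma_+)$, with the following property. For $n\ge n_0$, there are nonnegative random variables $\eta_t$ satisfying*
$$\frac1n\sum_{t=1}^n\mathbb E\,\eta_t^2\le n^{-2\kappa}(\log n)^C,$$
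*such that, whenever $X_t\in D$, one has $|\hat\gamma_t-\gamma(X_t)|\le\eta_t$ and, for all $\beta\in[1-1/n,1)$,*
$$\left|\log\frac{\hat q_t(\beta)}{q(\beta|X_t)}\right|\le\eta_t\log\frac1{1-\beta},\qquad\left|\log\frac{\hat e_t(\beta)}{e(\beta|X_t)}\right|\le\eta_t\log\frac1{1-\beta}+C(1-\beta)^{\gamma_-}.$$

In particular, the average error on $D$ tends to zero even at the levels $1-\exp(-n^{\kappa'})$, for any $0<\kappa'<\kappa$.

**Example 1 (linear random coefficients).** Let $\Phi(x)=\max_l(B_l+\langle A_l,x\rangle)$ and $R=\max_l(|B_l|+\|A_l\|)$. Suppose that, for some $a>1$,
$$\mathbb P(R>y)\le My^{-a},\qquad y>0.\tag{4.2}$$
Then $\Lambda_y\le(R/y)\mathbb 1_{\{R>y\}}$. Hence $(\mathcal E)$ holds with $b=\min(a,2)$, and $\kappa$ is given by (1.3).

Suppose, for instance, that $\Phi=R_0\Phi'$, where $R_0>0$ has a Hall-type tail with parameters $(\gamma,r)$ and is independent of $\Phi'$. If the coefficients of $\Phi'$ have a finite moment of order $(1+r)/\gamma$, conditioning on $\Phi'$ gives
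$$\bar F(y|x)=c(x)y^{-1/\gamma}+O(y^{-(1+r)/\gamma}),\qquad c(x)\propto\mathbb E\,\Phi'(x)_+^{1/\gamma}.$$
Thus $(\mathcal H)$ holds, for suitable $M$, on any set where $c$ is bounded away from zero. Here $a=1/\gamma$, and the choice $\gamma_-=\gamma$ gives $\kappa=r/(1+4r)$.

In this example the bound $\|X_t\|\le1$ is only a normalization. Consider curves generated by $Z_t=\mathbf A_tZ_{t-1}+\mathbf B_t$, where the pairs $(\mathbf A_t,\mathbf B_t)$ of bounded operators and curves are i.i.d. and independent of $Z_0$. Let the response be the largest of $J$ continuous linear functionals of $Z_t$, such as hourly returns. Dividing both the response and $(1,Z_{t-1})$ by $(1+\|Z_{t-1}\|^2)^{1/2}$ gives $(\mathcal M)$ and leaves relative errors unchanged. The recursion need not be stable.

**Example 2 (a varying tail index).** Let $\Phi(x)=\exp(B+\langle A,x\rangle)$, and suppose that $R=|B|+\|A\|$ satisfies $\mathbb P(R>u)=O(e^{-au})$ with $a>0$. Then $\Lambda_y\le\max(1,2R)\mathbb 1_{\{R>\log y\}}$, so $(\mathcal E)$ holds with $b=2$. This includes
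$$\Phi(x)=\exp(B'+\langle A',x\rangle)\,U^{-\gamma(x)},$$
where $\gamma:\mathbb B\to[\gamma_-,\gamma_+]$ is affine, $U$ is standard uniform, and $(B',A')$ is bounded, independent of $U$ and otherwise arbitrary. A similar bound on $\Lambda_y$ covers $\Phi(x)=U^{-g(\langle\theta,x\rangle)}$ for an unknown Lipschitz function $g$ with values in $[\gamma_-,\gamma_+]$. In both cases $a=1/\gamma_+$, and $(\mathcal H)$ holds on $\mathbb B$ for any $r$ and suitable $M$. Thus $\kappa=r/(2+4r-\gamma_-/\gamma_+)$.

## 5 Minimax optimality

We now restrict attention to the linear model (1.2), with $1<a\le1/\gamma_-$ and $\kappa$ as in (1.3). Let $\mathcal P$ be the class of distributions satisfying $(\mathcal M)$ with $\Phi(x)=B+\langle A,x\rangle$, the bound (4.2), and $X_t\in D$ almost surely for all $t$. Throughout this section, $M$ exceeds a constant depending only on $(a,r,\gamma_-)$, and
$$\beta_n=1-n^{-s},\qquad s\ge1,\quad s>\kappa/\gamma_-.\tag{5.1}$$
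The last inequality makes the effect of the conditional mean on the expectile negligible. The risk of positive forecasts $\tilde e=(\tilde e_t)$ is
$$\mathcal R_n(\tilde e)=\left(\frac1n\sum_{t=1}^n\mathbb E\log^2\frac{\tilde e_t}{e(\beta_n|X_t)}\right)^{1/2}.$$

**Theorem 3.** *If $H$ is infinite-dimensional and (5.1) holds, there is $C>0$ such that, for all large $n$,*
$$C^{-1}n^{-\kappa}\le\inf_{\tilde e}\sup_{\mathcal P}\mathcal R_n(\tilde e)\le n^{-\kappa}(\log n)^C.$$
*The lower bound already holds for i.i.d. covariates and a known constant tail index.*

When $a\gamma_-<1$, the two regimes in (1.3) have different least favourable distributions. For $a\ge2$, large shocks occur in many directions, each affecting a small fraction of the covariates. For $a<2$, a single direction is almost orthogonal to every covariate and carries much larger shocks.

The covariate distribution in that lower bound is chosen adversarially. When the coefficients and the response have the same tail index, this is unnecessary. Consider a distribution $\mu$ on $\mathbb B$ with the following property.

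$(\mathcal D)$ For every $d$, some orthogonal projection of rank $d$ maps $\mu$ to a distribution with a bounded density that is bounded away from zero on some ball.

Examples are a Brownian bridge, or any centred Gaussian element of infinite rank, conditioned to lie in $\mathbb B$. Infinite orthogonal series with independent uniform coefficients, scaled to lie in $\mathbb B$, also qualify. Take $\gamma_-=\gamma_+=\gamma$ and $a=1/\gamma$, and let $\mathcal P_\mu$ be the subclass of $\mathcal P$ in which the covariates are i.i.d. with distribution $\mu$.

**Theorem 4.** *Under $(\mathcal D)$ and (5.1),*
$$\inf_{\tilde e}\sup_{\mathcal P_\mu}\mathcal R_n(\tilde e)=n^{-r/(1+4r)+o(1)}.$$

The exponent therefore depends neither on the smoothness of the curves nor on their small ball probabilities. The coefficients used in the lower bound are regularly varying, so adding that assumption would not change the result.

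Our last theorem shows that two departures from the kernel approach are needed: averaging over the covariate, and giving up weights that ignore the responses.

**Theorem 5.** *Assume $(\mathcal D)$ and (5.1), and let $\eta>0$. The following hold for all large $n$.*

*i) For any fixed $x_0\in\mathbb B$, every positive estimator $\tilde e$ based on the sample satisfies*
$$\sup_{\mathcal P_\mu}\mathbb P\left(\left|\log\frac{\tilde e}{e(\beta_n|x_0)}\right|\ge n^{-\eta}\right)\ge\frac14.$$

*ii) Let $y\ge2$ and $\tilde F(x)=\sum_{t\le n}W_t(x)\mathbb 1_{\{Y_t>y\}}$, where the functions $W_t$ depend on the sample only through $X_1,\dots,X_n$. For $X\sim\mu$ independent of the sample,*
$$\sup_{\mathcal P_\mu}\mathbb E\left[\left(\frac{\tilde F(X)}{\bar F(y|X)}-1\right)^2\right]\ge n^{-\eta}.$$

Part ii) covers the functional kernel estimator of the survival function, with any bandwidth and semi-metric computed from the covariates, including those based on principal components.

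These results identify what is statistically attainable. We give no limiting distribution, no data-driven choice of $p$, and no efficient algorithm for (3.1).

## A Appendix: proofs

Section A.1 collects five lemmas, from which Section A.2 derives the theorems. The positive constant $C$ may change from line to line. In Lemmas 1 and 2 it depends only on $J$.

### A.1 Preliminary results

**Lemma 1.** *For $\lambda\ge1$ and $\delta\in(0,1]$, there is a set $\mathcal A(\lambda,\delta)$ of experts, with $\log|\mathcal A(\lambda,\delta)|\le C(\lambda/\delta)^2\log n$, having the following property. Let $g(x)=\max_{l\le J}\chi_l(\langle\theta_l,x\rangle)$, where $\theta_l\in\mathbb B$ and the $\chi_l:[-1,1]\to[0,1]$ are $\lambda$-Lipschitz. For any $x_1,\dots,x_n\in\mathbb B$, some $\xi\in\mathcal A(\lambda,\delta)$ satisfies*
$$(g(x_t)-\delta)_+\le\xi_t\le g(x_t),\qquad1\le t\le n.$$

*Proof.* Put $h=\delta/(4\lambda)$, fix $\theta\in\mathbb B$ and start from $w=0$. At date $t$, as long as $|\langle\theta-w,x_t\rangle|>h$, replace $w$ by $w\pm hx_t$, with the sign of $\langle\theta-w,x_t\rangle$. Each update decreases $\|\theta-w\|^2$ by more than $h^2$, so there are at most $h^{-2}$ updates in all.

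The list of their dates and signs has at most $(2n+1)^{1/h^2}$ possible values. Given this list, the vector $w_t$ reached at the end of date $t$ is a function of $x_1,\dots,x_t$. The projection $u_t$ of $\langle w_t,x_t\rangle$ onto $[-1,1]$ is within $h$ of $\langle\theta,x_t\rangle$.

The $\lambda$-Lipschitz functions from $[-1,1]$ to $[0,1]$ have a uniform $\delta/4$-net of log-cardinality at most $C\lambda/\delta$. A choice of $J$ lists and $J$ net elements $\tilde\chi_l$ defines the expert
$$\xi_t=\Big(\max_l\tilde\chi_l(u_{l,t})-\delta/2\Big)_+.$$
For the appropriate choice, the maximum is within $\delta/4+\lambda h=\delta/2$ of $g(x_t)$. $\square$

**Lemma 2.** *Let $p\in[1/n,1/2]$, $N\in[1,n]$, $\varepsilon\in[1/n,1]$ and $b\in[1,2]$. There is a family $\Xi$ of $[0,1]$-valued experts, depending only on $(n,J,p,N,\varepsilon,b)$, with*
$$\log|\Xi|\le CN^{2/b}\varepsilon^{-2}(\log n)^3,$$
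*having the following property. Suppose that $\mathbb P(\Lambda_y\ge\lambda)\le pN\lambda^{-b}$ for all $\lambda\ge1$. For any $x_1,\dots,x_n\in\mathbb B$, and with $f_t=\psi(y|x_t)$,*
$$\min_{\xi\in\Xi}\sum_{t=1}^n\frac{(\xi_t-f_t)^2}{p+f_t}\le Cnp\varepsilon^2(\log n)^2.$$

*Proof.* Fix the $x_t$. Put $g_t=\zeta(\Phi(x_t)/y)$ and $\Gamma_t=p(p+f_t)$. For $i\ge0$, define
$$\Omega_i=\{2^i\le\Lambda_y<2^{i+1}\},\qquad w_i=N2^{-ib},\qquad v_i=\min(w_i,w_i^2).$$
Outside these events, $g_t=0$ almost surely. Since $\mathbb P(\Omega_i)\le pw_i$ and $\mathbb Eg_t^2=f_t$,
$$pw_i\,\mathbb E[g_t^2\mathbb 1_{\Omega_i}]\le pw_i\min(pw_i,f_t)\le v_i\Gamma_t.\tag{A.1}$$
Let $K_i$ be the smallest integer $k\ge0$ with $4^{-k}v_i\le\varepsilon^2$. Then $K_i\le C\log n$, and $K_i=0$ for $i\ge C\log n$. There are thus at most $C(\log n)^2$ pairs $(i,k)$ with $1\le k\le K_i$.

On $\Omega_i$, Lemma 1 applies to $\zeta(\Phi(\cdot)/y)$, because $\zeta$ is nondecreasing. For $k\ge1$, let $\xi^k$ be the first element of $\mathcal A(2^{i+1},2^{-k})$, in a fixed ordering, that satisfies its conclusion. This choice is measurable. Put $\xi^0=0$ and $\Delta^k_t=(\xi^k_t)^2-(\xi^{k-1}_t)^2$. Then
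$$|\Delta^k_t|\le4\cdot2^{-k}g_t,\qquad0\le g_t^2-\sum_{k=1}^{K_i}\Delta_t^k\le2\cdot2^{-K_i}g_t.\tag{A.2}$$
By the Cauchy–Schwarz inequality and (A.1), $\mathbb E[g_t\mathbb 1_{\Omega_i}]\le(v_i\Gamma_t)^{1/2}$. Consequently,
$$\Big|f_t-\sum_{i}\sum_{k=1}^{K_i}\mathbb E[\Delta_t^k\mathbb 1_{\Omega_i}]\Big|\le2\Gamma_t^{1/2}\sum_i\min(\varepsilon,w_i)\le C\varepsilon\Gamma_t^{1/2}\log n.\tag{A.3}$$

For each pair $(i,k)$, draw a random expert $Z^{ik}$ as follows. With probability $\mathbb P(\Omega_i)/(pw_i)$, it has the distribution of $pw_i\Delta^k$ given $\Omega_i$. Otherwise it is zero. By (A.1) and (A.2),
$$\mathbb EZ_t^{ik}=\mathbb E[\Delta^k_t\mathbb 1_{\Omega_i}],\qquad\mathbb E(Z_t^{ik})^2\le16\cdot4^{-k}v_i\Gamma_t.$$
Average $m_{ik}=\lceil4^{-k}v_i/\varepsilon^2\rceil$ copies of $Z^{ik}$, and let $\xi$ be the sum of these averages over all pairs, all draws being independent. Each average has variance at most $16\varepsilon^2\Gamma_t$ at date $t$. Together with (A.3), this gives
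$$\mathbb E(\xi_t-f_t)^2\le C\varepsilon^2\Gamma_t(\log n)^2.$$
Divide by $p+f_t$ and sum over $t$. Some realization of $\xi$ then satisfies the required bound, and projecting its values onto $[0,1]$ can only improve it.

Let $\Xi$ consist of all projected sums of this form, the pairs $(\xi^k,\xi^{k-1})$ ranging freely over the sets of Lemma 1 (with $\xi^0=0$), and zero terms being allowed. This family depends neither on the distribution of $\Phi$ nor on the $x_t$. Each term has at most $\exp(C4^{i+k}\log n)$ possible values. For $k\le K_i$ we have $4^{-k}v_i>\varepsilon^2/4$, whence $m_{ik}\le4^{1-k}v_i/\varepsilon^2$. Therefore
$$\log|\Xi|\le C\varepsilon^{-2}\log n\sum_i\sum_{k=1}^{K_i}4^iv_i.$$
Finally, $1\le2/b\le2$ implies $v_i\le w_i^{2/b}=N^{2/b}4^{-i}$. $\square$

The best expert depends on the whole covariate sequence, and so possibly on the responses. The next lemma allows for this.

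**Lemma 3.** *Let $p\in(0,1/2]$, let $S_t\in[0,1]$ be adapted, and put $f_t=\mathbb E[S_t|\mathcal F_{t-1}]$. Let $\Xi$ be a finite family of predictable $[0,1]$-valued sequences such that, for a constant $V$,*
$$\min_{\xi\in\Xi}\sum_t\frac{(\xi_t-f_t)^2}{p+f_t}\le V\quad\text{almost surely}.$$
*Then the weighted averages $\hat f_t$ given by (3.1) satisfy*
$$\sum_t\mathbb E\Big[\big(\sqrt{p+\hat f_t}-\sqrt{p+f_t}\big)^2\Big]\le16\log(2/p)\,(V+\log|\Xi|).$$

*Proof.* Put $L=\log(2/p)\ge1$ and $d_t(u)=\ell(u,S_t)-\ell(f_t,S_t)$. The function $e^{-\ell(\cdot,S_t)}$ is concave, being a weighted geometric mean of positive affine functions. Hence $e^{-\ell(\hat f_t,S_t)}$ is at least the ratio of the denominators of (3.1) at dates $t+1$ and $t$. Taking the product over $t$ gives
$$\sum_td_t(\hat f_t)\le\min_{\xi\in\Xi}\sum_td_t(\xi_t)+\log|\Xi|.\tag{A.4}$$

For $v\ge e^{-L}$,
$$v^{-1/L}\le1-(v-1)/L+8(v-1)^2.$$
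This follows from Taylor's formula if $v\ge1/2$, and from $v^{-1/L}<3$ otherwise. For $\mathcal F_{t-1}$-measurable $u\in[0,1]$, apply it to $v_1=\bar u/\bar f_t$ and $v_2=(1-\bar u)/(1-\bar f_t)$. By the arithmetic–geometric mean inequality,
$$\mathbb E[e^{d_t(u)/L}|\mathcal F_{t-1}]\le\bar f_tv_1^{-1/L}+(1-\bar f_t)v_2^{-1/L}\le1+\frac{4(u-f_t)^2}{p+f_t},$$
since the linear terms cancel. It follows that
$$T(\xi)=\frac1L\sum_td_t(\xi_t)-4\sum_t\frac{(\xi_t-f_t)^2}{p+f_t}$$
satisfies $\mathbb Ee^{T(\xi)}\le1$ for each $\xi$. By Jensen's inequality, $\mathbb E\max_\xi T(\xi)\le\log|\Xi|$. The expectation of the right-hand side of (A.4) is thus at most $(1+L)\log|\Xi|+4LV$.

Finally, $\mathbb E[d_t(u)|\mathcal F_{t-1}]$ is the Kullback–Leibler divergence between Bernoulli distributions with means $\bar f_t$ and $\bar u$. It dominates their squared Hellinger distance, and hence $(\sqrt{p+u}-\sqrt{p+f_t})^2/4$. $\square$

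**Lemma 4.** *Uniformly in $x\in D$, and with $\gamma=\gamma(x)$ and $c=c(x)$, one has, as $y\to\infty$ and $\beta\to1$,*
$$\begin{aligned}\psi(y|x)&=c\,k(\gamma)y^{-1/\gamma}\big(1+O(y^{-r/\gamma})\big),\\ \log q(\beta|x)&=\gamma\log\frac c{1-\beta}+O\big((1-\beta)^r\big),\\ \log e(\beta|x)&=\gamma\log\frac{c\gamma}{(1-\gamma)(1-\beta)}+O\big((1-\beta)^r+(1-\beta)^\gamma\big).\end{aligned}$$

*Proof.* The first formula follows from $\psi(y|x)=\int_1^22(u-1)\bar F(uy|x)\,du$, and the second by inverting $(\mathcal H)$. For the third, write $Y=\Phi(x)$. The expectile is the solution $y$ of
$$(2\beta-1)\mathbb E(Y-y)_+=(1-\beta)(y-\mathbb EY).$$
The left-hand side decreases in $y$ and the right-hand side increases. By $(\mathcal H)$, $|\mathbb EY|\le C$ and
$$\mathbb E(Y-y)_+=\frac{c\gamma}{1-\gamma}y^{1-1/\gamma}\big(1+O(y^{-r/\gamma})\big).$$
At $y=\exp(u)\{c\gamma/((1-\gamma)(1-\beta))\}^\gamma$ with $|u|\le1$, the ratio of the two sides is $\exp(-u/\gamma)(1+O(\delta))$, where $\delta=(1-\beta)^r+(1-\beta)^\gamma$. The solution therefore has $|u|\le C\delta$. $\square$

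In particular, under (5.1) there is $\eta_0>0$ such that, for a constant tail index $\gamma\ge\gamma_-$,
$$\log e(\beta_n|x)=\gamma\log c(x)+\gamma\log\frac{\gamma n^s}{1-\gamma}+O(n^{-\kappa-\eta_0}).\tag{A.5}$$

The last lemma is a crude form of the near-orthogonality of ridge functions exploited by Makovoz (1996) and Siegel and Xu (2024).

**Lemma 5.** *Assume $(\mathcal D)$, and fix $d\ge2$ and $\alpha>1$. Let $P$ be the projection of rank $d$ in $(\mathcal D)$, and $z_0$ the centre of the corresponding ball. For all large $m$, there are unit vectors $\theta_1,\dots,\theta_m$ in the range of $P$ such that the functions $h_j(x)=\langle\theta_j,Px-z_0\rangle$ satisfy $|h_j|\le2$ on $\mathbb B$ and*
$$\Big\|\sum_ju_j(h_j)_+^\alpha\Big\|_{L^2(\mu)}^2\ge C^{-1}m^{-(4\alpha+4)/(d-1)}\sum_ju_j^2,\qquad u\in\mathbb R^m,$$
*with $C$ independent of $m$.*

*Proof.* The bound $|h_j|\le2$ holds because $\|z_0\|\le1$. Work in $\mathbb R^d$, with $z_0$ as origin. Choose the $\theta_j$ so that $\|\theta_j\pm\theta_l\|\ge\delta$ for $j\ne l$, where $\delta\asymp m^{-1/(d-1)}$. Let $\chi\ge0$ be a smooth radial function supported in the ball, with $\chi(0)>0$. Put $\omega=\delta^{-2}$ and
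$$\phi_l(z)=\chi(z)\exp(-\mathrm i\omega\langle\theta_l,z\rangle),\qquad Q_{lj}=\int\phi_l(z)\langle\theta_j,z\rangle_+^\alpha\,dz.$$

For smooth compactly supported $\chi_1$ with $\chi_1(0)\neq0$, the classical expansion of Fourier integrals (Erdélyi, 1956, Chapter II) gives
$$\Big|\int_0^\infty u^\alpha\chi_1(u)\exp(-\mathrm i\omega u)\,du\Big|\sim|\chi_1(0)|\,\Gamma(\alpha+1)\,\omega^{-\alpha-1},\qquad\omega\to\infty.$$
Taking for $\chi_1$ the one-dimensional marginal of $\chi$, we get $|Q_{jj}|\asymp\delta^{2\alpha+2}$.

For $l\ne j$, the component of $\theta_l$ orthogonal to $\theta_j$ has length at least $\delta/2$, and $\langle\theta_j,z\rangle_+^\alpha$ is constant along it. Repeated integration by parts in that direction gives $|Q_{lj}|\le C_K\delta^K$ for every $K$. The smallest singular value of $Q$ is therefore at least $C^{-1}\delta^{2\alpha+2}$ for large $m$.

In the same way, the off-diagonal entries of the Gram matrix of the $\phi_l$ are $O(\delta^K)$, so this matrix has bounded norm. Hence $\sum_l|\int f\phi_l|^2\le C\int_{\operatorname{supp}\chi}f^2$ for every $f$. Apply this to $f=\sum_ju_j\langle\theta_j,\cdot\rangle_+^\alpha$, and use the lower bound on the density. $\square$

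### A.2 Proofs of main results

**Proof of Theorem 1.** The assumptions imply $N\le n$, $n^{-1/4}\le\varepsilon\le1$ and $\mathbb P(\Lambda_y\ge\lambda)\le pN\lambda^{-b}$. By $(\mathcal M)$, $\mathbb E[S_t|\mathcal F_{t-1}]=\psi(y|X_t)$, and the experts are predictable. Lemma 2 holds for every covariate sequence, so Lemma 3 applies with
$$V=Cnp\varepsilon^2(\log n)^2,\qquad\log|\Xi|\le Cnp\varepsilon^2(\log n)^3.$$
Divide its conclusion by $np$. $\square$

**Proof of Theorem 2.** For large $n$, Theorem 1 applies to every $y\in\mathcal Y$, and (4.1) gives $N^{2/b}/(np)\le p^{4r}(\log n)^C$. Define $E_t\ge0$ by
$$E_t^2=\sum_{y\in\mathcal Y}\Big(\sqrt{1+\hat\psi_t(y)/p}-\sqrt{1+\psi(y|X_t)/p}\Big)^2.$$
Since $|\mathcal Y|\le C\log n$, we have $n^{-1}\sum_t\mathbb EE_t^2\le p^{2r}(\log n)^C$.

Let $X_t\in D$, and drop it from the notation. If $E_t\le1/10$, then for $y\in\mathcal Y$,
$$\psi(y)\ge2p\ \Rightarrow\ \hat\psi_t(y)\ge p,\qquad\psi(y)\le p/2\ \Rightarrow\ \hat\psi_t(y)<p.$$
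By Lemma 4, for large $n$, the first premise holds at $\min\mathcal Y$ and the second at $\max\mathcal Y$. Thus $\hat y_t$ exists, is smaller than $\max\mathcal Y$, and satisfies $\psi(\hat y_t)>p/2$ and $\psi(2\hat y_t)<2p$. By Lemma 4 again, these two values and $\hat y_t^{-1/\gamma}$ are all of order $p$. Hence
$$\hat\psi_t(y)=c\,k(\gamma)y^{-1/\gamma}\big(1+O(E_t+p^r)\big),\qquad y\in\{\hat y_t,2\hat y_t\}.$$
As $\log\hat y_t\le\log n$, it follows that, when $E_t$ is below a small constant,
$$|\hat\gamma_t-\gamma|\le C(E_t+p^r),\qquad|\log(\hat c_t/c)|\le C(E_t+p^r)\log n.$$
When $E_t$ exceeds that constant, these bounds still hold, because the estimates are confined to compact intervals.

For $\beta\ge1-1/n$, we have $\log n\le\log(1/(1-\beta))$ and $(1-\beta)^r\le p^r$. Lemma 4 now gives the result, with $\eta_t=C(E_t+p^r)$. $\square$

The lower bounds share some notation. Put $\gamma=\gamma_-$, $\alpha=1/\gamma$ and $y_0=p^{-\gamma}$, with $p$ as in (4.1) and $b=\min(a,2)$. On $(1,\infty)$, define
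$$\Pi(dy)=\tfrac\alpha2y^{-\alpha-1}dy,\qquad\Pi_1(dy)=\zeta(y/y_0)\,\Pi(dy).$$
These measures have mass $1/2$ and at most $p/2$, respectively. The covariates will be i.i.d. and independent of the coefficients. It is then enough to bound the integrated error of an estimator based on $n$ observations, since each forecast uses fewer.

We use Assouad's argument (Tsybakov, 2009, Section 2.7.2) in the following form. Let $\sigma$ be uniform on a discrete cube, and suppose that the distributions of the sample at neighbouring vertices are within $1/2$ in total variation. Then any estimator of a coordinate of $\sigma$ is wrong with probability at least $1/4$.

**Proof of Theorem 3.** The upper bound follows from Theorem 2 and Example 1.

*Construction.* Let $\varepsilon=\varepsilon_0p^r$, where $\varepsilon_0\in(0,1)$ is a small constant. Put
$$(K,\lambda)=\begin{cases}(\lfloor p^{a\gamma-1}\rfloor,\,1)&\text{if }a\ge2,\\(1,\,p^{\gamma-1/a})&\text{if }a<2,\end{cases}\qquad m=\lceil\lambda^2/\varepsilon^2\rceil.$$
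In both cases,
$$Kp\le(\lambda y_0)^{-a}\le1,\qquad Km\ge p^{-\nu}/(2\varepsilon^2).\tag{A.6}$$
Take orthonormal vectors $u_i$ and $v_{il}$, for $i\le K$ and $l\le m$. Let $X$ be uniform on the points $x_{il}=(u_i+v_{il})/\sqrt2$. For $\sigma\in\{0,1\}^{Km}$, put
$$z_i=\sqrt2\Big(u_i+\varepsilon\sum_l\sigma_{il}v_{il}\Big),\qquad\text{so that }\|z_i\|\le3\lambda.$$
Let the distribution of $(B,A)$ be the sum of three parts: the image of $\Pi-\Pi_1$ under $y\mapsto(y,0)$; the $K$ images of $\Pi_1$ under $y\mapsto(0,yz_i)$; and an atom at $(0,0)$ carrying the remaining mass.

*Membership of $\mathcal P$.* Since $a\le\alpha$, (A.6) gives, for $y\ge1$,
$$\mathbb P(R>y)\le y^{-\alpha}+Kp\min\{1,(3\lambda y_0/y)^\alpha\}\le(1+3^a)y^{-a}.$$
At $x_{il}$, write $\varsigma=1+\varepsilon\sigma_{il}$. The response has an atom of mass $1/2$ at zero, and its density with respect to $\Pi$ on $(1,\infty)$ is
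$$1-\zeta(y/y_0)+\varsigma^\alpha\zeta\big(y/(\varsigma y_0)\big).\tag{A.7}$$
This equals $1$ for $y\le y_0$, equals $\varsigma^\alpha$ for $y\ge4y_0$, and is $1+O(\varepsilon)$ everywhere. For $y\le4y_0$ we have $\varepsilon\le Cy^{-r\alpha}$. Hence $(\mathcal H)$ holds at $x_{il}$, with $c(x_{il})=\varsigma^\alpha/2$.

*Testing.* By (A.7), the chi-square divergence between the two possible distributions at $x_{il}$ is at most $Cp\varepsilon^2$. The Kullback–Leibler divergence between samples at neighbouring vertices is therefore at most
$$\frac{Cnp\varepsilon^2}{Km}\le Cnp^{1+\nu}\varepsilon^4=C\varepsilon_0^4.$$
For small $\varepsilon_0$, Pinsker's inequality allows us to apply Assouad's argument. By (A.5), the two possible values of $\log e(\beta_n|x_{il})$ differ by at least $\varepsilon/2$ for large $n$. The squared error at each $x_{il}$, averaged over $\sigma$, is thus at least $\varepsilon^2/64$. Averaging over $(i,l)$ completes the proof. $\square$

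**Proof of Theorem 4.** Here $\nu=0$, and the upper bound follows from Theorem 3.

*Construction.* Fix $d\ge2$, put $m=\lceil p^{-2r}(\log n)^2\rceil$, and take the $h_j$ of Lemma 5. Let $\Pi_*$ be the measure of mass $1/2$ on $\mathbb R$ with density proportional to $\min(1,|y|^{-\alpha-1})$. For $\sigma\in\{-1,1\}^m$, let the distribution of $\Phi$ be the sum of three parts: the constant function $y$, with $y$ distributed according to $\Pi_*$; the functions $yh_j(\cdot)$, for $j\le m$, with $y$ distributed according to $(\Pi+\sigma_j\Pi_1)/(2m)$; and the zero function, with the remaining mass. That mass is at least $1/8$. The coefficients are regularly varying, and (4.2) and the bound on $\mathbb E\,\Phi(x)_-$ hold with constants independent of $d$.

*Membership of $\mathcal P_\mu$.* Put $T_y(h)=y^\alpha\Pi_1((y/h,\infty))$ for $h>0$, and $T_y(h)=0$ otherwise. With $c_*=\Pi_*((1,\infty))$, we have, for $y\ge2$,
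$$y^\alpha\bar F(y|x)=c_*+\frac1{4m}\sum_jh_j(x)_+^\alpha+\frac1{2m}\sum_j\sigma_jT_y(h_j(x)).\tag{A.8}$$
For $y\ge4y_0$, this equals
$$c_\sigma(x)=c_*+\frac1{4m}\sum_j(1+\sigma_j)h_j(x)_+^\alpha\in[c_*,c_*+2^\alpha].$$

Call $\sigma$ *balanced* if $|\sum_{j:\theta_j\in\mathsf H}\sigma_j|\le mp^r$ for every half-space $\mathsf H$ of $\mathbb R^d$. Half-spaces cut out at most $(m+1)^{d+1}$ subsets of the $\theta_j$. By Hoeffding's inequality, the proportion of unbalanced vertices is at most
$$2(m+1)^{d+1}\exp\{-(\log n)^2/2\},\tag{A.9}$$
which decays faster than any power of $n$.

On $(0,2]$, we have $0\le T_y'\le\alpha2^{\alpha-2}$. Writing $T_y(h)=\int_0^2T_y'(u)\mathbb 1_{\{h>u\}}du$ shows that, for balanced $\sigma$, the last term in (A.8) is $O(p^r)$, uniformly in $x$, $y$ and $d$. Since $p^r\le Cy^{-r\alpha}$ for $y\le4y_0$, condition $(\mathcal H)$ holds on all of $\mathbb B$, the range $1\le y\le2$ being absorbed in $M$.

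*Testing.* Changing $\sigma_j$ changes the conditional distribution at $x$ by $1/m$ times the image of $\Pi_1$ under multiplication by $h_j(x)$, with a compensating change in the atom at zero. For $h_j(x)\ne0$, this image has mass at most $p$, and its density with respect to $\Pi_*$ is at most $C(1+p/|h_j(x)|)$. Both conditional distributions dominate $\Pi_*$. Their squared Hellinger distance is therefore at most
$$\frac{Cp}{m^2}+\frac{Cp}m\min\Big\{1,\frac p{m|h_j(x)|}\Big\}.$$
By $(\mathcal D)$, the variables $h_j(X)$ have uniformly bounded densities. The minimum thus has expectation $O((p/m)\log(m/p))=o(1/m)$. For the whole sample, the squared Hellinger distance is at most $Cnp/m^2\le C(\log n)^{-4}$, so Assouad's argument applies.

Given an estimator $\tilde c$ with values in $[1/M,M]$, estimate $\sigma$ by minimizing $\|\tilde c-c_\sigma\|_{L^2(\mu)}$. On average, at least $m/4$ coordinates are wrong. Lemma 5 and the triangle inequality give
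$$2^{-m}\sum_\sigma\mathbb E_\sigma\|\tilde c-c_\sigma\|^2_{L^2(\mu)}\ge C^{-1}m^{-1-(4\alpha+4)/(d-1)}.$$
The loss is bounded, so by (A.9) the same lower bound, with a larger $C$, holds at some balanced $\sigma$.

An expectile estimator yields such a $\tilde c$ by inverting the leading terms of (A.5) and projecting onto $[1/M,M]$. Its worst-case risk is therefore at least
$$C^{-1}m^{-1/2-(2\alpha+2)/(d-1)}-Cn^{-\kappa-\eta_0}.$$
Since $m=n^{2\kappa+o(1)}$ and $d$ is arbitrary, the theorem follows. $\square$

**Proof of Theorem 5.** Let $R_0$ have survival function $y^{-\alpha}$ on $[1,\infty)$.

*i)* We match moments, as in Lepski et al. (1999). Choose $d>\alpha/\min(\eta,\kappa)$, and let $P$ be the projection of rank $d$ in $(\mathcal D)$. The function $v\mapsto v_+^\alpha$ is not a polynomial on $[-1,1]$. By the Hahn–Banach and Riesz theorems, there are two distributions for a variable $V\in[-1,1]$ with equal moments up to order $d$ and different values of $\mathbb EV_+^\alpha$.

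Let $W$ be centred Gaussian with covariance $I_d/d$ in the range of $P$, and let $h\in(0,1]$. Taking all variables independent, put
$$\Phi(x)=\begin{cases}R_0&\text{with probability }1/2,\\R_0\big(\langle W,P(x-x_0)\rangle+hV\big)&\text{otherwise.}\end{cases}$$
Each moment of $\|W\|$ is bounded uniformly in $d$, and $c(x)\ge1/2$. By Example 1, both models belong to $\mathcal P_\mu$.

Given $X$, the variable $\langle W,P(X-x_0)\rangle$ is Gaussian with standard deviation $\varrho=\|P(X-x_0)\|/\sqrt d$. Expand the translates of its density to order $d$ in $L^1$. Since the moments of $V$ match, the two conditional distributions of $Y$ are within $C\min\{1,(h/\varrho)^{d+1}\}$ in total variation. By $(\mathcal D)$, $\mathbb P(\varrho\le u)\le Cu^d$, so this bound has expectation at most $Ch^d$.

If $h$ is a small multiple of $n^{-1/d}$, the two distributions of the sample are therefore within $1/2$ in total variation. By (A.5), the two values of $\log e(\beta_n|x_0)$ differ by at least $C^{-1}n^{-\alpha/d}$, which exceeds $2n^{-\eta}$ for large $n$. Any test between the two models errs with probability at least $1/4$ under one of them, which proves i).

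*ii)* Apply Lemma 5 with $m=2(n+1)$. In model $j$, let $\Phi(x)$ equal $R_0$ or $R_0h_j(x)$, each with probability $1/2$. These models belong to $\mathcal P_\mu$, and for $y\ge2$,
$$2y^\alpha\bar F(y|x)=1+h_j(x)_+^\alpha\in[1,1+2^\alpha].$$
Given the covariates, $2y^\alpha\tilde F-1$ lies in the span of $1,W_1,\dots,W_n$, which does not depend on $j$. The squared $L^2(\mu)$ distances of the functions $(h_j)_+^\alpha$ to a space of dimension at most $n+1$ add up to at least the sum of the $m-n-1$ smallest eigenvalues of their Gram matrix. By Lemma 5, the average of these squared distances is at least $C^{-1}n^{-(4\alpha+4)/(d-1)}$. Take expectations over the covariates, whose distribution is the same in all the models, and choose $d$ so that $(4\alpha+4)/(d-1)<\eta$. $\square$
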